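# Directly Optimizing ROCArea in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector methods for multivariate performance measures minimize a convex surrogate. Fast solvers are available, but their accuracy refers to the surrogate and not to the measure. We show that ROCArea itself can be optimized in polynomial time. Let the features follow an unknown log-concave density on $\mathbb{R}^p$, and let the labels be arbitrary. Suppose that both classes have constant mass and that some linear ranker beats random guessing by a constant. Then, in time $\mathrm{poly}(p,1/\epsilon)$, we find a ranker whose ROCArea is at most $\epsilon$ below that of the best linear ranker. The standard route through polynomial regression takes time $p^{\tilde O(1/\epsilon^2)}$ even for Gaussian features. For such features and advantage $\gamma$, our exponent of $p$ is $O(\log\frac1\gamma)$. Statistical query lower bounds show that an exponent of this order is needed, that the output must be allowed to be nonlinear, and that no such guarantee holds for the precision/recall break-even point.

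## 1 Background and Introduction

A predictor which is used to order examples is commonly judged by the area under its ROC curve (ROCArea) or by its precision/recall break-even point (PRBEP). Neither is a concave function of the predictor. Given examples $(\mathbf{x}_i,y_i)\in\mathbb{R}^p\times\{0,1\}$, Joachims (2005) therefore minimizes a pairwise hinge loss for ROCArea, and for contingency table based measures a risk of the form

$$R_{\rm emp}(f)=\max_{\mathbf z\in\{0,1\}^n}\Big[\Delta(\mathbf z,\mathbf y)+\frac1n\sum_{i=1}^n f(\mathbf x_i)(z_i-y_i)\Big].\tag{1}$$

Zhang, Saha and Vishwanathan (2011) smooth these risks. For linear $f$ and regularization parameter $\lambda$, they reach accuracy $\epsilon$ in $O^*(\min\{1/\epsilon,1/\sqrt{\lambda\epsilon}\})$ iterations.

The aim of this line of work is to optimize the performance measure directly. However, when the linear model is misspecified, the minimizer of a surrogate need not be the best linear ranker. We ask whether a running time polynomial in $1/\epsilon$ is still possible when $\epsilon$ is the error *in the measure itself*. For classification accuracy there is strong evidence that it is not, even with Gaussian features (Diakonikolas et al., 2021). We show that PRBEP is also hard, but that ROCArea is tractable.

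### 1.1 The Agnostic Formulation

Let $(X,Y)$ and $(X',Y')$ be independent draws from an unknown distribution on $\mathbb{R}^p\times\{0,1\}$, where $p\ge2$. Let $\pi_+$ and $\pi_-$ be the class probabilities. A *ranker* is a function $h:\mathbb{R}^p\to\mathbb{R}$. Its ROCArea, $\mathrm{ROC}(h)$, is the probability that it scores a random positive example above a random negative one, with ties counting one half. It is convenient to work with the *advantage*

$$W(h):=\tfrac12\,\mathbb{E}\big[Y\operatorname{sgn}(h(X)-h(X'))\big]=\pi_+\pi_-\big(\mathrm{ROC}(h)-\tfrac12\big).\tag{2}$$

We identify a unit vector $\mathbf w$ with the ranker $\langle\mathbf w,\cdot\rangle$. We let $\mathbf w^*$ be a best linear ranker and put $W^*=W(\mathbf w^*)$.

No model is assumed for $Y$ given $X$. Our conditions on $X$ involve only its planar projections. For orthonormal $\mathbf w,\mathbf u$, let $q(t,b)$ be the density of $(\langle\mathbf w,X\rangle,\langle\mathbf u,X\rangle)$. We call $X$ *$K$-regular* if, for all such pairs, $q$ exists and the following hold.

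- **(R1)** $q(t,b)\le Ke^{-(|t|+|b|)/K}$.
- **(R2)** The density of $\langle\mathbf w,X\rangle$, as a function on $\mathbb{R}$, has total variation at most $K$.
- **(R3)** If $0<m\le\frac12$ and $\Pr(\langle\mathbf w,X\rangle>a)\in[m,1-m]$, then $q\ge m^K$ on some disc of radius $m^K$ centered on the line $t=a$.

We call $X$ *strongly $K$-regular* if, in addition,

- **(R4)** $q(t,b)\le Ke^{-(t^2+b^2)/K}$, and $|\mathbb{E}e^{i\xi\langle\mathbf w,X\rangle}|\le e^{-\xi^2/K}$ for all real $\xi$.

**Theorem 1.** *For every $K\ge1$ and $\gamma\in(0,\frac18]$ there are a constant $\kappa=\kappa(K,\gamma)$ and an algorithm with the following guarantee. Suppose that $X$ is $K$-regular and $W^*\ge\gamma$. Given $\epsilon\in(0,1)$, the algorithm draws at most $p^\kappa\epsilon^{-7}$ examples and runs in time polynomial in this number. With probability at least $0.99$ it returns a ranker $h$ such that*

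$$\mathrm{ROC}(h)\ \ge\ \max_{\|\mathbf w\|=1}\mathrm{ROC}(\mathbf w)-\epsilon .$$

*For strongly $K$-regular $X$ one can take $\kappa=O_K(\log\frac1\gamma)$.*

The ranker is a step function of a piecewise polynomial, and can be evaluated within the same time bound. Appendix C verifies regularity for two broad families.

**Corollary 2.** *The guarantee of Theorem 1 holds, with probability at least $0.9$, in each of the following cases.*

1. *$X$ has any log-concave density. Here $\kappa$ depends only on $\gamma$.*
2. *$X=Z+\sigma G$, where $G$ is standard Gaussian and $Z$ is any independent vector with $\Pr(|\langle\mathbf w,Z\rangle|>r)\le2e^{-r^2/R^2}$ for all unit $\mathbf w$ and all $r>0$. Here $\kappa=O_{R,\sigma}(\log\frac1\gamma)$.*

The second case includes every distribution on a ball of fixed radius, once it is perturbed by Gaussian noise.

Our lower bounds are in the statistical query model (Kearns, 1998). An algorithm asks for the expectations of $Q$ functions of $(X,Y)$ with values in $[-1,1]$, and receives each to within a tolerance $\tau$. We call $Q/\tau^2$ its *cost*. The PRBEP of a ranker is its precision on the top $\pi_+$ fraction of the population, with ties broken at random.

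**Theorem 3.** *Let $X$ be standard Gaussian and $\pi_+=\frac12$. Consider algorithms which, with probability $\frac23$, output a ranker at most $\epsilon$ worse than the best linear one. There are absolute constants $c,\gamma_0>0$ such that the following hold for all small $\epsilon$ and all $p\ge p_0(\epsilon)$.*

1. *For ROCArea under the promise $W^*\ge\gamma$, where $\gamma=\epsilon$, the cost is at least $p^{c\log(1/\gamma)}$.*
2. *For ROCArea under the promise $W^*\ge\gamma_0$, the cost is at least $p^{c\log(1/\epsilon)}$ if the output must be linear.*
3. *For PRBEP the cost is at least $p^{c/(\epsilon\sqrt{\log(1/\epsilon)})}$. This holds even if the output may be nonlinear and some linear ranker has PRBEP at least $0.99$.*

The proof of Theorem 1 uses a new instance of (1), whose dual assigns new labels to the examples. Suppose that we know $\mathbf w^*$ to within distance $s$. Then piecewise polynomials of *constant* degree approximate the ranks under $\mathbf w^*$ to error $\delta s^2$, for any constant $\delta>0$. After solving (1) over this space, one of two things happens. Either the solution already ranks as well as $\mathbf w^*$, or the new labels are within $O(\sqrt\delta\,s)$ of a halfspace with normal $\mathbf w^*$. In the second case the noise, which was of constant order, has dropped far below $s$. This allows us to halve $s$ and repeat.

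### 1.2 Related Work

Empirical maximization of ROCArea is well understood statistically (Clémençon et al., 2008). On worst case data it is NP-hard, and known exact algorithms are exponential in the dimension (Zhou & Skiena, 2023). Consistency results for convex surrogates compare with the best measurable ranker, and the pairwise hinge loss is not consistent even in that sense (Gao & Zhou, 2015). Faster solvers for margin problems, such as that of Karmarkar et al. (2026), leave this gap untouched.

The standard agnostic approach is to learn a halfspace on pairs by $L_1$ polynomial regression (Kalai et al., 2008), and then turn the pairwise predictions into a ranking (Ailon & Mohri, 2008). For Gaussian features this needs degree $\tilde O(1/\epsilon^2)$ (see Pesenti et al., 2026), which is essentially optimal for classification (Diakonikolas et al., 2021). Localization gives a constant factor approximation to the classification error in polynomial time (Awasthi et al., 2017).

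The closest algorithm to ours is that of Daniely (2015). It combines localization with polynomial regression to obtain error $(1+\mu)\mathrm{OPT}+\epsilon$, with an exponent that grows as $\mu\to0$. Smoothed agnostic learning weakens the benchmark instead (Chandrasekaran et al., 2024), and its exponent still grows with $\log\frac1\epsilon$ (Diakonikolas & Kane, 2026). Part 1 of Theorem 3 is close in spirit to that bound. We know of no earlier agnostic guarantee for ROCArea which has no approximation factor and is polynomial in both $p$ and $1/\epsilon$.

Several of our ingredients are borrowed. Conditions on planar projections like (R1) and (R3) appear in Diakonikolas et al. (2020). The functional $\Gamma$ below is Gini's mean difference, used in rank regression by Jaeckel (1972). Our decoding step is a variant of localization, with the inverse margin weights of Chen et al. (2020). The lower bounds use the hidden direction method (Diakonikolas et al., 2017, 2021). Finally, rank correlation estimators are known to converge at rate $n^{-1/2}$ (Sherman, 1993), while maximizers of accuracy converge at rate $n^{-1/3}$ (Kim & Pollard, 1990). Our results are a computational counterpart of that contrast.

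### 1.3 Notation and Paper Outline

A function is identified with its vector of values on the current sample. For such vectors, $\langle\mathbf a,\mathbf b\rangle_n=\frac1n\sum_ia_ib_i$ and $\|\mathbf a\|_1=\frac1n\sum_i|a_i|$. The letter $C$ denotes constants that depend only on $K$. As is usual, examples are real vectors, and a linear program is counted as solvable in time polynomial in its dimensions.

Section 2 introduces the relaxation and uses no distributional assumption. Section 3 proves Theorem 1, with two technical lemmas deferred to Appendices A and B. Section 4 proves Theorem 3, and Section 5 discusses what remains open.

## 2 Reformulating the Empirical ROCArea

For $\mathbf h,\mathbf g\in\mathbb{R}^n$ define the centered ranks and the mean difference

$$r(\mathbf h)_i=\frac1{2n}\sum_j\operatorname{sgn}(h_i-h_j),\qquad \Gamma(\mathbf g)=\frac1{4n^2}\sum_{i,j}|g_i-g_j| .$$

The empirical version of (2) is $W_n(\mathbf h)=\langle\mathbf y,r(\mathbf h)\rangle_n$. By antisymmetry,

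$$\langle\mathbf g,r(\mathbf h)\rangle_n=\frac1{4n^2}\sum_{i,j}(g_i-g_j)\operatorname{sgn}(h_i-h_j)\le\Gamma(\mathbf g),\tag{3}$$

with equality when $\mathbf h=\mathbf g$. A binary vector $\mathbf z$ with mean $m$ has $\Gamma(\mathbf z)=m(1-m)/2$. If $\mathbf g\in[0,1]^n$ has level sets $z^\lambda_i=\mathbf 1(g_i>\lambda)$, then

$$\mathbf g=\int_0^1\mathbf z^\lambda\,d\lambda,\qquad\Gamma(\mathbf g)=\int_0^1\Gamma(\mathbf z^\lambda)\,d\lambda.\tag{4}$$

### 2.1 A Contingency Table Based Relaxation

Consider the concave function

$$H(f)=\min_{\mathbf g\in[0,1]^n}\ \Gamma(\mathbf g)+\langle\mathbf y-\mathbf g,f\rangle_n .\tag{5}$$

By (4) the minimum is attained at a binary vector. Hence $\Gamma(\mathbf y)-H(f)$ is the risk (1) for the discrepancy $\Delta(\mathbf z,\mathbf y)=\Gamma(\mathbf y)-\Gamma(\mathbf z)$. This discrepancy may be negative, and it depends only on the margins of the contingency table.

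By (3), $H(r(\mathbf h))=W_n(\mathbf h)$, so the relaxation loses nothing on rank vectors. Conversely, every $f$ can be rounded to a ranker. Fix $\zeta\in(0,1)$. Let $[f]$ be obtained by clipping $f$ to $[-\frac12,\frac12]$ and rounding down to a multiple of $\zeta$. Let $h_f(\mathbf x)$ be the average label of the examples with $[f](\mathbf x_i)=[f](\mathbf x)$, or $0$ if there are none.

**Lemma 4.** $W_n(h_f)\ge H(f)-\zeta$.

*Proof.* Let $\bar f$ be the clipped function, and let $\mathbf g\in[0,1]^n$. Put $g'_i=1$ if $f_i>\frac12$, $g'_i=0$ if $f_i<-\frac12$, and $g_i'=g_i$ otherwise. Then

$$\Gamma(\mathbf g')\le\Gamma(\mathbf g)+\tfrac12\|\mathbf g'-\mathbf g\|_1,\qquad\langle\mathbf g'-\mathbf g,\bar f\rangle_n=\tfrac12\|\mathbf g'-\mathbf g\|_1,\qquad\langle\mathbf y-\mathbf g',f-\bar f\rangle_n\le0 .$$

Using $\mathbf g'$ in (5) therefore gives

$$H(f)\le\Gamma(\mathbf g)+\langle\mathbf y-\mathbf g,\bar f\rangle_n\le\Gamma(\mathbf g)+\langle\mathbf y-\mathbf g,[f]\rangle_n+\zeta .$$

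Now take $\mathbf g=h_f$. Then $\mathbf y-\mathbf g$ is orthogonal to every function of $[f]$, and in particular to $[f]$ and to $r(\mathbf g)$. So the middle term vanishes, and $\Gamma(\mathbf g)=\langle\mathbf g,r(\mathbf g)\rangle_n=\langle\mathbf y,r(\mathbf g)\rangle_n=W_n(h_f)$. ∎

### 2.2 The Dual Relabels the Data

Let $\mathcal V$ be a finite dimensional linear space of functions. By linear programming duality,

$$\mathrm{val}(\mathcal V):=\max_{f\in\mathcal V}H(f)=\min\big\{\Gamma(\mathbf g):\ \mathbf g\in[0,1]^n,\ \langle\mathbf y-\mathbf g,f\rangle_n=0\ \text{ for all }f\in\mathcal V\big\}.\tag{6}$$

The dual is feasible, since it contains $\mathbf g=\mathbf y$. Assume that the scores $\langle\mathbf w^*,\mathbf x_i\rangle$ are distinct, and let $\mathbf r^*$ be their centered ranks. For binary $\mathbf z$, let $\mathrm{top}(\mathbf z)$ have the same number of ones as $\mathbf z$, placed on the examples with the highest scores. Call $\mathbf z$ *balanced* if its mean lies in $[\frac\gamma2,1-\frac\gamma2]$.

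**Lemma 5.** *Suppose that $\|f-\mathbf r^*\|_1\le\mu$ for some $f\in\mathcal V$ and $\mu>0$. Let $\mathbf g$ be optimal in (6), and let $B$ be the set of $\lambda\in[0,1]$ for which its level set $\mathbf z^\lambda$ is balanced.*

1. *$\mathrm{val}(\mathcal V)\ge W_n(\mathbf w^*)-\mu$.*
2. *If $\frac\gamma2\le\mathrm{val}(\mathcal V)\le W_n(\mathbf w^*)$, then $B$ has measure at least $2\gamma$, and on at least three quarters of $B$ we have $\|\mathbf z^\lambda-\mathrm{top}(\mathbf z^\lambda)\|_1\le\sqrt{8\mu/\gamma}$.*

*Proof.* Since $\mathbf y-\mathbf g$ is orthogonal to $f$ and has entries in $[-1,1]$,

$$\langle\mathbf g,\mathbf r^*\rangle_n=W_n(\mathbf w^*)-\langle\mathbf y-\mathbf g,\mathbf r^*-f\rangle_n\ge W_n(\mathbf w^*)-\mu .$$

Together with (3) this proves part 1. Under the hypothesis of part 2 it also gives $\Gamma(\mathbf g)-\langle\mathbf g,\mathbf r^*\rangle_n\le\mu$.

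For binary $\mathbf z$, the identity in (3) shows that

$$\Gamma(\mathbf z)-\langle\mathbf z,\mathbf r^*\rangle_n=\frac1{n^2}\#\{(i,j):z_i=1,\ z_j=0,\ r^*_i<r^*_j\}\ \ge\ \tfrac14\|\mathbf z-\mathrm{top}(\mathbf z)\|_1^2 .$$

Indeed, the count includes every pair with $i$ in $\mathbf z$ but not in $\mathrm{top}(\mathbf z)$, and $j$ in $\mathrm{top}(\mathbf z)$ but not in $\mathbf z$. These two sets have equal size. Integrating by (4) gives

$$\int_0^1\|\mathbf z^\lambda-\mathrm{top}(\mathbf z^\lambda)\|_1^2\,d\lambda\le4\mu .$$

So the integrand exceeds $8\mu/\gamma$ on a set of measure at most $\gamma/2$. Finally, $\Gamma(\mathbf z^\lambda)\le\frac18$ on $B$ and $\Gamma(\mathbf z^\lambda)\le\frac\gamma4$ off $B$. Thus $\frac\gamma2\le\frac{|B|}8+\frac\gamma4$, that is, $|B|\ge2\gamma$. ∎

The error in part 2 does not involve the noise in $\mathbf y$. It depends only on $\gamma$ and on how well $\mathcal V$ approximates $\mathbf r^*$.

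## 3 Computing the Ranker Efficiently

From now on $X$ is $K$-regular and $W^*\ge\gamma$. Fix

$$\delta=\gamma^{C_1}\le\gamma/100,\qquad\zeta=\delta\epsilon/C_2,\qquad n=\lceil C_3(p+1)^k\zeta^{-6}\rceil .$$

Here $C_1,C_2,C_3$ are sufficiently large constants depending only on $K$, and $k$ is given by Lemma 6. The generic constants $C$ do not depend on these choices. All radii below satisfy $\sqrt\epsilon/2\le s\le2$. In particular $\zeta\le4\delta s^2/C_2$ and $\zeta\le s$.

### 3.1 Choosing the Function Space

For a unit vector $\mathbf w$, consider the slabs $j\zeta\le\langle\mathbf w,\mathbf x\rangle<(j+1)\zeta$ with $|j|\le\zeta^{-2}$. Let $\mathcal V_{\mathbf w}$ consist of the functions which are polynomials of degree at most $k$ on each slab and vanish outside the slabs. Its dimension is at most $3\zeta^{-2}(p+1)^k$.

Let $F$ be the distribution function of $\langle\mathbf w^*,X\rangle$. The population version of $\mathbf r^*$ is $U(\mathbf x)=F(\langle\mathbf w^*,\mathbf x\rangle)-\frac12$.

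**Lemma 6.** *There is a degree $k=k(K,\delta)\ge1$ such that, whenever $\|\mathbf w-\mathbf w^*\|\le s$, some $f\in\mathcal V_{\mathbf w}$ satisfies*

$$\mathbb{E}|f(X)-U(X)|\le\delta s^2+C\zeta,\qquad\mathbb{E}f(X)^2\le C .$$

*For strongly $K$-regular $X$ one can take $k=O_K(\log\frac1\delta)$.*

The proof is in Appendix A. The essential point is that $k$ depends on neither $s$ nor $\epsilon$.

Next we collect what is needed from the sample. Let $\mathcal G$ be the set of multiples of $s$ in $[-1/\zeta,1/\zeta]$, and put

$$d(\mathbf x)=s+|\langle\mathbf w-\mathbf w^*,\mathbf x\rangle|,\qquad\phi_a(\mathbf x)=\frac{d(\mathbf x)}{s+|\langle\mathbf w,\mathbf x\rangle-a|}.$$

**Lemma 7.** *Fix $\mathbf w$ and $s$, and draw $n$ examples. With probability at least $1-\zeta$, their scores under $\mathbf w^*$ are distinct and the following hold.*

*(a) Every Boolean combination of four halfspaces has empirical frequency within $\zeta$ of its probability.*

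*(b) $|W_n(h)-W(h)|\le\zeta$ for $h=\mathbf w^*$ and for all $h_f$ with $f\in\mathcal V_{\mathbf w}$.*

*If $\|\mathbf w-\mathbf w^*\|\le s$, then on the same event:*

*(c) $\|f-\mathbf r^*\|_1\le2\delta s^2$ for some $f\in\mathcal V_{\mathbf w}$.*

*(d) $\langle\phi_a,\phi_a\rangle_n\le Cs$ for all $a\in\mathcal G$.*

*(e) For all $a^*\in\mathbb{R}$ and $M\ge1$, the fraction of examples with $M|\langle\mathbf w^*,\mathbf x_i\rangle-a^*|<2d(\mathbf x_i)$ is at most $Cs/M+\zeta$.*

We call such a sample *good*. The proof is in Appendix B.

### 3.2 Recovering a Direction

Given $\mathbf w$, $s$ and a binary vector $\mathbf z$, solve the linear program

$$\min_{\mathbf v\in\mathbb{R}^p,\ c\in\mathbb{R}}\ \frac1n\sum_{i=1}^n\left(1-\frac{(2z_i-1)(\langle\mathbf v,\mathbf x_i\rangle-c)}{s+|\langle\mathbf w,\mathbf x_i\rangle-a|}\right)_+\tag{7}$$

for each $a\in\mathcal G$, and keep the solution of smallest value. Define $\mathrm{dec}(\mathbf z)=\mathbf v/\|\mathbf v\|$, or $\mathrm{dec}(\mathbf z)=\mathbf w$ if $\mathbf v=\mathbf 0$.

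**Lemma 8.** *Let $\|\mathbf w-\mathbf w^*\|\le s$ and let the sample be good. If $\mathbf z$ is balanced and $\|\mathbf z-\mathrm{top}(\mathbf z)\|_1\le\eta s$, where $\eta=4\sqrt{\delta/\gamma}$, then $\|\mathrm{dec}(\mathbf z)-\mathbf w^*\|\le s/6$.*

*Proof.* The vector $\mathrm{top}(\mathbf z)$ is the indicator on the sample of a halfspace $S^*=\{\ell^*>0\}$, where $\ell^*(\mathbf x)=\langle\mathbf w^*,\mathbf x\rangle-a^*$. By (a), $\Pr(S^*)\in[\frac\gamma4,1-\frac\gamma4]$. Markov's inequality then gives $|a^*|\le C/\gamma\le1/\zeta$, so some $a\in\mathcal G$ is within $s$ of $a^*$. Put $\ell(\mathbf x)=\langle\mathbf w,\mathbf x\rangle-a$, and note that $|\ell-\ell^*|\le d$.

We first bound the value of (7) for this $a$. Evaluate it at the affine function $(1+M)\ell^*$, where $M=\eta^{-1/4}\ge1$.

- If $z_i=\mathrm{top}(\mathbf z)_i$, the loss is at most $1$. It is nonzero only if $(1+M)|\ell^*|<s+|\ell|\le|\ell^*|+2d$. By (e), these examples contribute at most $Cs/M+\zeta$.
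- Otherwise the loss is at most $1+(1+M)\frac{|\ell|+d}{s+|\ell|}\le2+M+(1+M)\phi_a$. By (d) and the Cauchy–Schwarz inequality, these examples contribute at most $(2+M)\eta s+(1+M)\sqrt{\eta s}\sqrt{Cs}$.

Since $\zeta\le\eta s$, the smallest value of (7) is at most $C\eta^{1/4}s$.

Let $S=\{\langle\mathbf v,\mathbf x\rangle>c\}$ be the halfspace which is kept. Each example on which $S$ disagrees with $\mathbf z$ has loss at least $1$. By the triangle inequality and (a),

$$\Pr(S\triangle S^*)\le C\eta^{1/4}s .\tag{8}$$

Now project onto a plane containing $\mathbf w^*$ and $\mathbf v$, and put $\rho=(\gamma/4)^K$. By (R3), the density is at least $\rho$ on a disc of radius $\rho$ whose center $\mathbf o$ lies on the boundary of $S^*$. Consider the sector of vectors $\mathbf e$ in this plane with

$$\|\mathbf e\|<\rho,\qquad\langle\mathbf w^*,\mathbf e\rangle>0\ge\langle\mathbf v,\mathbf e\rangle .$$

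Its opening angle $\theta$ is the angle between $\mathbf v$ and $\mathbf w^*$, or $\pi$ if $\mathbf v=\mathbf 0$. For such $\mathbf e$, the halfspace $S^*$ contains $\mathbf o+\mathbf e$ and excludes $\mathbf o-\mathbf e$, and $S$ cannot do both. So one of the two points lies in $S\triangle S^*$, and hence $\Pr(S\triangle S^*)\ge\theta\rho^3/2$. With (8),

$$\|\mathrm{dec}(\mathbf z)-\mathbf w^*\|\le\theta\le C(4/\gamma)^{3K}(\delta/\gamma)^{1/8}s .$$

This is at most $s/6$ when $C_1$ is large enough. ∎

### 3.3 The Complete Algorithm

Let $s_j=2^{1-j}$, and let $J$ be the first index with $s_J^2\le\epsilon$. Start from any unit vector $\mathbf w_0$. For $j=0,\dots,J$ do the following.

1. Draw $n$ fresh examples and solve (6) over $\mathcal V_{\mathbf w_j}$. Denote the value by $\mathrm{val}_j$ and the solutions by $f_j$ and $\mathbf g_j$. Store the ranker $h_j=h_{f_j}$.
2. For each balanced level set $\mathbf z^\lambda$ of $\mathbf g_j$, compute the candidate $\mathrm{dec}(\mathbf z^\lambda)$ using $\mathbf w_j$ and $s_j$. There are at most $n$ such sets. Weight each by the measure of its set of $\lambda$.
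3. Let $\mathbf w_{j+1}$ be a candidate which has more than half of the total weight within distance $s_j/3$. If there is none, let $\mathbf w_{j+1}=\mathbf w_j$.

Return the ranker $h_j$ with the largest $\mathrm{val}_j$.

*Proof of Theorem 1.* There are $J+1\le3/\epsilon$ rounds. So all samples are good with probability at least $1-3\zeta/\epsilon\ge0.99$, and we assume that they are. We claim that

$$\max_j\mathrm{val}_j\ge W^*-\zeta-2\delta\epsilon .\tag{9}$$

If $\mathrm{val}_j>W_n(\mathbf w^*)$ in some round, then (9) follows from (b). So suppose that $\mathrm{val}_j\le W_n(\mathbf w^*)$ in every round.

We show by induction that $\|\mathbf w_j-\mathbf w^*\|\le s_j$. This is trivial for $j=0$. If it holds for $j$, then (b), (c) and part 1 of Lemma 5 give

$$\mathrm{val}_j\ge W^*-\zeta-2\delta s_j^2\ge\gamma/2 .\tag{10}$$

Apply part 2 of Lemma 5 with $\mu=2\delta s_j^2$, for which $\sqrt{8\mu/\gamma}=\eta s_j$. By Lemma 8, candidates carrying at least three quarters of the weight lie within $s_j/6$ of $\mathbf w^*$. Each of them qualifies in step 3. Conversely, every candidate which qualifies lies within $s_j/3$ of one of them. Hence $\|\mathbf w_{j+1}-\mathbf w^*\|\le s_j/2$. This completes the induction, and (10) with $j=J$ proves (9).

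By Lemma 4 and (b), $W(h_j)\ge\mathrm{val}_j-2\zeta$ in every round. The output $h$ therefore satisfies

$$W(h)\ge W^*-3\zeta-2\delta\epsilon\ge W^*-2\gamma\epsilon .$$

By (2) we have $\pi_+\pi_-\ge2W^*\ge2\gamma$, so the loss in ROCArea is at most $\epsilon$.

The algorithm solves $\mathrm{poly}(n)$ linear programs of size $\mathrm{poly}(n)$. Since $p\ge2$, it draws at most $3n/\epsilon\le p^\kappa\epsilon^{-7}$ examples, with $\kappa=O_K(k+\log\frac1\gamma)$. In the strongly regular case $k=O_K(\log\frac1\gamma)$. ∎

## 4 Lower Bounds

Write $X=(T,Z)\in\mathbb{R}\times\mathbb{R}^{p-1}$. Call $\chi:\mathbb{R}\to[-1,1]$ a *witness of order $k\ge1$* if it is orthogonal, under the Gaussian measure, to all polynomials of degree less than $k$. Take functions $\eta_0,\eta_1$ with $\eta_0$ odd and $|\eta_0|+|\eta_1|\le1$. For a unit vector $\mathbf v$, define the distribution $\mathcal D_{\mathbf v}$ by

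$$\mathbb{E}[2Y-1\mid X]=\eta_0(T)+\eta_1(T)\,\chi(\langle\mathbf v,Z\rangle).$$

Define $\mathcal D_0$ by dropping the second term. All of these distributions have $\pi_+=\frac12$.

On this family, both performance measures have the form $\frac12+\mathbb{E}[(2Y-1)c_h(X)]$, where $|c_h|\le1$ and $c_h$ depends only on $h$. For ROCArea, $c_h(\mathbf x)=\mathbb{E}\operatorname{sgn}(h(\mathbf x)-h(X'))$. For PRBEP, $c_h(\mathbf x)+\frac12$ is the probability that $\mathbf x$ is placed in the top half.

**Lemma 9.** *Suppose that every permitted output scores at most $A$ under $\mathcal D_0$, and that under each $\mathcal D_{\mathbf v}$ some linear ranker scores more than $A+2\epsilon$. For $p\ge p_0(k,\epsilon)$, any algorithm which succeeds on every $\mathcal D_{\mathbf v}$ with probability $\frac23$ has cost at least $p^{k/3}$.*

*Proof.* Let $\chi_{\mathbf v}=\chi(\langle\mathbf v,\cdot\rangle)$, and let $\mathbf v,\mathbf v'$ be independent uniform unit vectors. The Hermite expansion of $\chi$ gives $|\mathbb{E}_Z\chi_{\mathbf v}\chi_{\mathbf v'}|\le|\langle\mathbf v,\mathbf v'\rangle|^k$. So the operator $\mathbb{E}_{\mathbf v}[\chi_{\mathbf v}\otimes\chi_{\mathbf v}]$ has squared Hilbert–Schmidt norm at most

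$$\mathbb{E}\langle\mathbf v,\mathbf v'\rangle^{2k}\le\frac{(2k-1)!!}{(p-1)^k}\le\Big(\frac k{p-1}\Big)^k .$$

Consequently, every function $\varphi(Z)$ with $|\varphi|\le1$ satisfies

$$\mathbb{E}_{\mathbf v}\big(\mathbb{E}_Z\,\chi_{\mathbf v}\varphi\big)^2\le\Big(\frac k{p-1}\Big)^{k/2}.\tag{11}$$

Let the oracle return the exact expectation under $\mathcal D_0$ whenever this is a legal answer. Fix the random bits of the algorithm and run it on $\mathcal D_0$. This determines $Q$ queries and one output.

On passing from $\mathcal D_0$ to $\mathcal D_{\mathbf v}$, the expectation of each query and the score of the output each change by a quantity of the form $\mathbb{E}_Z\chi_{\mathbf v}\varphi$ with $|\varphi|\le1$. If no query changes by more than $\tau$ and the score changes by at most $\epsilon$, then the algorithm fails on $\mathcal D_{\mathbf v}$. By (11) and Markov's inequality,

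$$\frac23\le\Big(\frac k{p-1}\Big)^{k/2}\Big(\frac Q{\tau^2}+\frac1{\epsilon^2}\Big).$$

For large $p$ this gives the claim. ∎

### 4.1 ROCArea

Let $\Phi$ be the Gaussian distribution function, so that $c_{\mathbf w}(\mathbf x)=2\Phi(\langle\mathbf w,\mathbf x\rangle)-1$. Let $a_j$ and $\hat\chi_j$ be the orthonormal Hermite coefficients of $2\Phi-1$ and of $\chi$. For standard Gaussians $G_1,G_2$ with correlation $\rho$,

$$L_\chi(\rho):=\mathbb{E}\big[\chi(G_1)(2\Phi(G_2)-1)\big]=\sum_j\rho^j\hat\chi_ja_j .$$

For $k=2m+1$, Gaussian integration by parts gives

$$|a_k|=\frac{4^{-m}}{\sqrt{\pi k}}\binom{2m}m^{1/2}\ge4^{-k}.$$

Polynomials $P$ of degree at most $2k$ satisfy $\|P\|_{L_4}\le3^k\|P\|_{L_2}$ by hypercontractivity (O'Donnell, 2014). Hölder's inequality then gives $\|P\|_{L_2}\le9^k\|P\|_{L_1}$. Hence the functional $P\mapsto9^{-k}\operatorname{sgn}(a_k)\hat P_k$ has norm at most $1$ on this subspace of $L_1$. By the Hahn–Banach theorem it is represented by some $\chi$ with $|\chi|\le1$.

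This $\chi$ is a witness of order $k$. It has $\hat\chi_ka_k\ge36^{-k}$, and $\hat\chi_j=0$ for every other $j\le2k$. For $0<\rho\le\frac1{72}$ it follows that

$$L_\chi(\rho)\ge(\rho/36)^k-\rho^{2k}\ge\tfrac12(\rho/36)^k=:\epsilon_k .\tag{12}$$

*Proof of Theorem 3, part 1.* Take $\eta_0=0$, $\eta_1=1$ and $\rho=\frac1{72}$. Under $\mathcal D_0$ every ranker scores $\frac12$. Under $\mathcal D_{\mathbf v}$ the vector $(\sqrt{1-\rho^2},\rho\mathbf v)$ scores at least $\frac12+\epsilon_k$. Let $k$ be the largest odd integer with $\epsilon_k\ge4\gamma$. Then $W^*\ge\gamma$ and $k=\Omega(\log\frac1\gamma)$, and Lemma 9 applies. ∎

*Proof of Theorem 3, part 2.* Take $\eta_1=\frac12$ and $\eta_0(t)=\frac12\operatorname{sgn}t-\frac34(2\Phi(t)-1)$. Under $\mathcal D_{\mathbf v}$, a unit vector $(\alpha,\mathbf u)$ scores

$$\tfrac12+L_{\eta_0}(\alpha)+\tfrac12L_\chi(\langle\mathbf u,\mathbf v\rangle),$$

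and under $\mathcal D_0$ the last term is absent.

The function $L_{\eta_0}$ is odd, and $L_{\eta_0}(1)=\frac12\cdot\frac12-\frac34\cdot\frac13=0$. It is not identically zero, because $\mathbb{E}[T\eta_0(T)]=(\frac1{\sqrt2}-\frac34)/\sqrt\pi\neq0$. So it attains a positive maximum, which we call $4\gamma_0$, at some $\alpha_0\in(-1,1)$.

Let $\rho=\min\{\frac1{72},\sqrt{1-\alpha_0^2}\}$, and choose $\mathbf u$ of norm $\sqrt{1-\alpha_0^2}$ with $\langle\mathbf u,\mathbf v\rangle=\rho$. Under $\mathcal D_{\mathbf v}$ the vector $(\alpha_0,\mathbf u)$ scores at least $\frac12+4\gamma_0+\epsilon_k/2$, so $W^*\ge\gamma_0$. Under $\mathcal D_0$ no linear ranker scores more than $\frac12+4\gamma_0$. Apply Lemma 9 with the largest odd $k$ such that $\epsilon_k>4\epsilon$. ∎

### 4.2 PRBEP

We use the fact that the Gaussian $L_1$ distance from $\operatorname{sgn}$ to the polynomials of degree less than $k$ is at least $\theta=c_0/\sqrt k$, for an absolute constant $c_0\in(0,1]$ (see Diakonikolas et al., 2021). By duality, there is a witness $\chi$ of order $k$ with $\mathbb{E}[\chi(G)\operatorname{sgn}G]\ge\theta$.

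*Proof of Theorem 3, part 3.* Put $b_0=0.01$, $s=b_0/(2\sqrt{\ln k})$ and $\beta=s\theta/2$. Take

$$\eta_0(t)=\operatorname{sgn}(t)\,\mathbf 1(|t|>b_0),\qquad\eta_1(t)=\mathbf 1(|t|\le\beta).$$

Since $|c_h|\le\frac12$, no ranker scores more than $A=\frac12+\frac12\Pr(|T|>b_0)$ under $\mathcal D_0$. Note that $A\ge0.99$.

Under $\mathcal D_{\mathbf v}$, consider the linear ranker $T+sG$ with $G=\langle\mathbf v,Z\rangle$. It has $c_h=\frac12\operatorname{sgn}(T+sG)$. The term $\eta_0$ contributes at least

$$\tfrac12\Pr(|T|>b_0)-\Pr(|G|>b_0/s)\ge A-\tfrac12-2k^{-2}.$$

For $|t|\le\beta$ we have $\mathbb{E}[\chi(G)\operatorname{sgn}(t+sG)]\ge\theta-\beta/s=\theta/2$. As $\Pr(|T|\le\beta)\ge\beta/2$, the term $\eta_1\chi$ contributes at least $\beta\theta/8=s\theta^2/16$.

The score therefore exceeds $A$ by $\Omega(1/(k\sqrt{\ln k}))$ for large $k$. Lemma 9 applies with $k=\Omega\big(1/(\epsilon\sqrt{\log(1/\epsilon)})\big)$. ∎

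## 5 Conclusion and Discussion

The surrogates for PRBEP and ROCArea can be minimized at the same rate, but the two measures differ sharply in complexity. ROCArea depends on the rank of every example. Two rankings can then both be nearly optimal for a convex relaxation only if they nearly agree at some threshold, and this is what locates $\mathbf w^*$. PRBEP depends on a single threshold, and a hard problem can be hidden next to it.

Our result concerns polynomial time solvability, and we make no claim that the algorithm is practical. We have not optimized the power of $\epsilon$. For general log-concave densities we have not estimated how $\kappa$ grows as $\gamma\to0$. The lower bounds hold in the statistical query model, whereas the algorithm is described in terms of samples.

Since the relaxation is an instance of (1), it would be natural to solve it by the smoothing scheme of Zhang et al. (2011). It would also be interesting to determine how large the optimal ROCArea must be before a linear output becomes possible, and which other rank based measures are tractable.

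## A Approximating the Rank Function

We prove Lemma 6. Write $\mathbf w^*=\alpha\mathbf w+\beta\mathbf u$, where $\mathbf u\perp\mathbf w$ is a unit vector and $0\le\beta\le\min\{s,1\}$. In the coordinates $t=\langle\mathbf w,\mathbf x\rangle$ and $b=\langle\mathbf u,\mathbf x\rangle$ we have $U(t,b)=F(\alpha t+\beta b)-\frac12$.

Let $\omega(b)=e^{-|b|/K}$, or $\omega(b)=e^{-b^2/K}$ in the strongly regular case. In both cases $q(t,b)\le K\omega(t)\omega(b)$. Let $\|\cdot\|_\omega$ be the norm of $L_2(\omega(b)\,db)$, and let $\mathrm{dist}_k$ be the distance in this norm to the polynomials of degree at most $k$. Note that $\mathrm{dist}_k$ is a seminorm. Put $E_k(t)=\mathrm{dist}_k\,U(t,\cdot)$. We first show that

$$\int E_k(t)\,\omega(t)\,dt\le\delta_k\beta^2,\tag{13}$$

where $\delta_k\to0$ depends only on $k$ and $K$. This is trivial if $\beta=0$, so let $\beta>0$.

**Regular features.** By (R2), $F''$ is a signed measure $\nu$ of total variation at most $K$, and $F'\le K$. Take $F'$ right-continuous. Taylor's formula reads

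$$F(\alpha t+\beta b)=F(\alpha t)+F'(\alpha t)\beta b+\beta\int \Psi\Big(\frac{\alpha t-a}\beta,\,b\Big)\,d\nu(a),$$

where $\Psi(r,b)=(r+b)_+-\mathbf 1(r\ge0)(r+b)$. Observe that $0\le \Psi(r,b)\le(|b|-|r|)_+$.

For $k\ge1$ let $e_k(r)=\mathrm{dist}_k\,\Psi(r,\cdot)=\mathrm{dist}_k\,(r+\cdot)_+$. This function is continuous in $r$ and is at most $Ce^{-|r|/C}$. It decreases to $0$ as $k\to\infty$, because polynomials are dense in $L_2$ of a measure with an exponential moment. Dominated convergence and Dini's theorem give $\int e_k\to0$ and $\sup e_k\to0$.

By Minkowski's inequality,

$$E_k(t)\le\beta\int e_k\Big(\frac{\alpha t-a}\beta\Big)\,d|\nu|(a).$$

If $|\alpha|\ge\frac12$, a change of variable bounds the left side of (13) by $2K\beta^2\int e_k$. Otherwise $\beta\ge\frac12$, and it is at most $C\beta^2\sup e_k$. This proves (13).

**Strongly regular features.** Fourier inversion gives

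$$F(x)-\frac12=\frac1\pi\int_0^\infty\operatorname{Im}\Big(e^{i\xi x}\,\mathbb{E}e^{-i\xi\langle\mathbf w^*,X\rangle}\Big)\frac{d\xi}\xi .$$

By (R4), and allowing complex coefficients on the right,

$$E_k(t)\le\int_0^\infty\mathrm{dist}_k\big(e^{i\xi\beta b}\big)\,e^{-\xi^2/K}\,\frac{d\xi}\xi .$$

We have $\|b^j\|_\omega\le(Cj)^{j/2}$. So the Taylor polynomial of degree $j-1$ shows that, for some $C'=C'(K)$,

$$\mathrm{dist}_k(e^{i\xi\beta b})\le(C'\xi\beta/\sqrt j)^j\qquad(1\le j\le k+1).$$

For $\xi\le\sqrt k/(2C')$ take $j=k+1$, which gives at most $(C'\xi\beta)^22^{1-k}$. For larger $\xi$ take $j=2$. Integrating yields $E_k(t)\le Ce^{-k/C}\beta^2$. Thus (13) holds with $\delta_k=Ce^{-k/C}$.

**Passing to slabs.** For the $j$-th slab, let $t_j$ minimize $E_k$ over $[j\zeta,(j+1)\zeta]$. Let $P_j$ be the orthogonal projection of $U(t_j,\cdot)$ onto the polynomials of degree at most $k$, and set $f(\mathbf x)=P_j(b)$ on that slab. Then $f\in\mathcal V_{\mathbf w}$.

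Within a slab, $|U(t,b)-U(t_j,b)|\le K\zeta$. The region outside the slabs has probability at most $C\zeta$. Using $q\le K\omega(t)\omega(b)$ and the Cauchy–Schwarz inequality in $b$,

$$\mathbb{E}|f-U|\le C\zeta+K\|1\|_\omega\int E_k(t)\,\omega(t)\,dt\le C\zeta+C\delta_ks^2 .$$

Choose $k$ so that $C\delta_k\le\delta$. Finally, $\|P_j\|_\omega\le\|U(t_j,\cdot)\|_\omega\le C$ for every $j$, so $\mathbb{E}f^2\le C$. ∎

## B Sampling Estimates

We prove Lemma 7. The scores are almost surely distinct, since they have a density. We use the following uniform convergence bound (Talagrand, 1994). For a class of sets of VC dimension $D$, a sample of size $O((D+\log\frac1\beta)/\alpha^2)$ estimates all probabilities to within $\alpha$, except with probability $\beta$. For large $C_3$, each of the five parts below fails with probability at most $\zeta/5$.

**(a)** The class has VC dimension $O(p)$.

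**(b)** For $\mathbf w^*$ this follows from the bounded differences inequality, since $W_n$ has bias $O(1/n)$.

For $f\in\mathcal V_{\mathbf w}$, the pair $([f](X),Y)$ takes at most $6/\zeta$ values. Each value is described by the label and at most two inequalities which are affine in $f$. These events therefore form a class of VC dimension $O(\dim\mathcal V_{\mathbf w})$, and our $n$ suffices to estimate all of them to within $\zeta^2/6$.

The empirical and true laws of $([f](X),Y)$ are then within $\zeta$ in $\ell_1$, and the corresponding laws of independent pairs are within $2\zeta$. The ranker $h_f$ is a function of $[f]$, and the integrand in (2) is bounded by $\frac12$. This gives (b).

**(c)** Take $f$ from Lemma 6. By Chebyshev's inequality, $\|f-U\|_1\le\mathbb{E}|f-U|+\zeta$. By (a), $|r_i^*-U(\mathbf x_i)|\le2\zeta$ for all $i$. Hence $\|f-\mathbf r^*\|_1\le\delta s^2+C\zeta\le2\delta s^2$ for large $C_2$.

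**(d)** In any orthonormal coordinates $(t,b)$ of a plane containing $\mathbf w$ and $\mathbf w^*$, we have $d\le s(1+|t|+|b|)$. Take $t=\langle\mathbf w,\mathbf x\rangle$. Then (R1) gives

$$\mathbb{E}\phi_a^2\le Cs^2\int\frac{dt}{(s+|t-a|)^2}\le Cs,\qquad\mathbb{E}\phi_a^4\le\mathbb{E}(1+|t|+|b|)^4\le C .$$

Apply Chebyshev's inequality with deviation $s\ge\zeta$, and take a union bound over the at most $3\zeta^{-2}$ points of $\mathcal G$.

**(e)** Now take $t=\langle\mathbf w^*,\mathbf x\rangle$, and split the plane according to $j\le|t|+|b|<j+1$. In the $j$-th piece the event is contained in a rectangle with sides $4s(j+2)/M$ and $2(j+1)$, and $q\le Ke^{-j/K}$ there. Summing over $j$ bounds its probability by $Cs/M$. The event is a union of two intersections of two halfspaces, so (a) completes the proof. ∎

## C Examples of Regular Distributions

We prove Corollary 2.

**Log-concave densities.** First let $X$ be isotropic, so that its projections are isotropic and log-concave. We use the following facts, in which all constants are absolute (Lovász & Vempala, 2007; Klivans et al., 2009). A one dimensional isotropic log-concave density is unimodal and at most $1$. A planar one satisfies $q(\mathbf e)\le Ce^{-\|\mathbf e\|/C}$ everywhere, and $q\ge c_1>0$ on the disc of radius $\frac19$ about the origin. These facts give (R1) and (R2).

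For (R3), assume by symmetry that $a\ge0$. Then $\Pr(t>a+\frac m2)\ge\frac m2$. Also, the planar projection has norm above $L=8/m$ with probability at most $\frac m4$. So there is a point $\mathbf e_0=(t_0,b_0)$ with

$$\|\mathbf e_0\|\le L,\qquad t_0>a+\tfrac m2,\qquad q(\mathbf e_0)\ge\frac m{4\pi L^2}.$$

By log-concavity, $q\ge\min\{c_1,m/(4\pi L^2)\}$ on the convex hull of $\mathbf e_0$ and the central disc. This hull contains the disc with center $(a/t_0)\mathbf e_0$ and radius $(1-a/t_0)/9\ge m/(18L)$. Since $m\le\frac12$, (R3) holds with an absolute $K$.

For a general log-concave density, first whiten the features using the empirical mean and covariance. Fourth moments of isotropic log-concave projections are bounded, so Chebyshev's inequality shows that $O(p^2)$ examples suffice for the following. With probability $0.99$, the whitened vector equals $MX_0+\mathbf c$, where $X_0$ is isotropic and $\|M\|,\|M^{-1}\|,\|\mathbf c\|\le2$.

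Each planar projection of this vector is an affine image of a planar projection of $X_0$, with bounded distortion and shift. So (R1)–(R3) persist with a larger absolute $K$. An invertible affine map does not change the set of orderings produced by linear rankers, and Theorem 1 applies.

**Gaussian perturbations.** Here constants depend on $R$ and $\sigma$. Let $\bar Z$ be the planar projection of $Z$, and let $\varphi_\sigma$ be the planar Gaussian density of variance $\sigma^2$. Then $q(\mathbf e)=\mathbb{E}\varphi_\sigma(\mathbf e-\bar Z)$.

Splitting on the event $\|\bar Z\|>\|\mathbf e\|/2$ gives $q(\mathbf e)\le Ce^{-\|\mathbf e\|^2/C}$. The characteristic function of a projection has modulus at most $e^{-\sigma^2\xi^2/2}$. These bounds give (R1) and (R4). Convolution with a probability measure does not increase total variation, which gives (R2).

Finally, $\|\bar Z\|\le C$ with probability at least $\frac12$, so $q(\mathbf e)\ge e^{-C(1+\|\mathbf e\|^2)}$. The thresholds in (R3) satisfy $|a|\le C\sqrt{\log(1/m)}$. Hence $q\ge m^C$ on the unit disc about $(a,0)$, which gives (R3). ∎
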